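# Optimal Strategies with Finitely Many Arcs for Tame Infinite Horizon Problems with Monotonicity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem (P) of minimizing a discounted running cost $f(t,x(t))$ over an infinite horizon in continuous time. The strategy $x(t)\in\mathbb R^n$ obeys closed state constraints, and finitely many functions $g_j(t,x(t))$ must be non-decreasing, among them functions that bound the speed of $x$. Bounded polyhedral rate constraints with a constant matrix are of this form. We assume that $f$ is lower semicontinuous, that $g$ is continuous, and that $f$ and the constraints are definable in an o-minimal structure (for example, semialgebraic). We prove that every feasible strategy can be replaced by a definable one whose running cost is no larger *at any instant*. Hence, for every discount function under which costs have an integrable bound, a feasible problem (P) has an optimal strategy with finitely many smooth arcs over the entire infinite horizon. No convexity, uniqueness or constraint qualification is needed. Each arc solves a static problem locally, so that an increasing sequence of finite dimensional restrictions of (P) is exact from some index on. We do not bound this index. For rational semialgebraic data, continuous $f$ and exponential discounting, we also give a finite algorithm that returns a strategy feasible for all time and within a preset error of the optimal cost. The results are applied to multi-product production control with nonconvex holding costs.

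**Keywords:** infinite horizon optimization, continuous time optimization, chattering, o-minimal structure, production control

**AMS subject classification:** primary 49N60; secondary 90C48, 03C64, 90B30

## 1. Introduction

Many planning problems in continuous time can be written as

$$\min_{x\in X}\; c(x)=\int_0^\infty w(t)\,f\big(t,x(t)\big)\,\mathrm dt, \qquad (P)$$

where $x(t)\in\mathbb R^n$ is a vector of cumulative decisions and $w>0$ is a discount function. The feasible region $X$ is described by *state constraints* $(t,x(t))\in K$ and by *monotonicity constraints*, which require given functions $g_j(t,x(t))$ to be non-decreasing in $t$. For example, a production rate lies between $0$ and $M$ exactly when $x(t)$ and $Mt-x(t)$ are non-decreasing.

Schochetman and Smith [11] showed how to approximate an optimal solution over an equicontinuous feasible region such as this one. When the optimum is unique and suitable error bounds are available, their algorithm finds it to within a given tolerance on a given compact set of times. They motivate approximation by observing that solutions seldom have a concrete representation. We ask whether this obstacle is real. When does an exact infinite horizon optimum have a finite description?

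We show that it has one whenever the speed of $x$ is bounded, the usual hypotheses for existence hold, and $K$, $f$, $g$ are *tame*, that is, definable in an o-minimal structure. This covers data built from polynomials, real powers, exponentials, logarithms and analytic functions on compact boxes. For such data, some optimal strategy is itself tame, and so has finitely many smooth arcs on $[0,\infty)$. The cost and the state constraints may be nonconvex and nonsmooth. The discount function need only be measurable, because we prove more: every feasible strategy is dominated, instant by instant, by a tame one. If the data are tame only over bounded time intervals, as with seasonal demand, then so is the dominating strategy.

The closest earlier results concern separated continuous linear programs over a finite horizon. For bounded feasible regions, Anderson et al. [1] obtained optimal solutions with finitely many breakpoints for linear data, and Pullan [10] did so for piecewise analytic data. Exact algorithms for linear data are given by Weiss [15] and Shindin and Weiss [12]. In all of this work the costs and the state constraints are linear in the decisions. For nonlinear problems there are results in low dimension, such as the most rapid approach paths of Spence and Starrett [13] and the analysis of planar analytic systems by Sussmann [14]. Some restriction on the dynamics is unavoidable, since Fuller's problem has polynomial data and an optimal control that switches infinitely often (Fuller [7], Zelikin and Borisov [16]). For a related question without costs, on definable Lipschitz selections, see Parusiński and Rainer [9]. We know of no published finiteness theorem for (P) that allows general nonlinear costs and state constraints in arbitrary dimension, even over a finite horizon.

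Our proof uses no multipliers. It compares a given strategy with a path of steepest cost change, and controls the comparison by a barrier in the plane of time and cost. Two ingredients are borrowed. Taking the worst slope over a level set is the device of Kurdyka [8] (see also Daniilidis and Drusvyatskiy [3]), and lemma 3.2 is a variant of Whitney's wing lemma from stratification theory.

In section 2, we formulate the problem and recall the facts we need about tame sets. Section 3 constructs the comparison paths and the barrier, and proves the main result, theorem 3.5. In section 4, we identify the arcs, reduce (P) to finite dimensions, and give a stopping rule. Section 5 applies the results to production control.

## 2. Problem formulation and tame data

Let $T$ be $[0,\infty)$ or a compact interval $[0,\tau]$, and let $|\cdot|$ be the maximum norm. We are given $y^0\in\mathbb R^n$, a set $K\subseteq T\times\mathbb R^n$, and functions $f:K\to\mathbb R$ and $g:K\to\mathbb R^m$. A function $x$ from an interval to $\mathbb R^n$ is an *admissible path* if its graph lies in $K$ and each $g_j(t,x(t))$ is non-decreasing. Its *cost stream* is $f_x(t)=f(t,x(t))$.

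The set $X$ of *feasible strategies* consists of the admissible paths on $T$ with $x(0)=y^0$. Problem (P) is to minimize $c(x)=\int_T w f_x\,\mathrm dt$ over $X$. We write $c^*$ for the optimal value and $X^*$ for the optimal set.

**Assumptions.**

(1) $K$ is closed, $g$ is continuous and $f$ is lower semicontinuous.

(2) For some continuous non-decreasing function $\beta$ of time, the $2n$ functions $\beta(t)\pm y_i$ are among the $g_j(t,y)$.

(3) $X\neq\emptyset$, $w$ is positive and measurable, and the functions $w|f_x|$, $x\in X$, have a common integrable bound.

By (2), every admissible path satisfies

$$|x(t)-x(s)|\leqslant\beta(t)-\beta(s),\quad \forall s\leqslant t. \tag{2.1}$$

Thus admissible paths are continuous and cost streams are lower semicontinuous. By Ascoli's theorem and (1), $X$ is compact under uniform convergence on compact sets.

We say that $x'$ *dominates* $x$ if $f_{x'}\leqslant f_x$ on $T$. A feasible $x$ is *undominated* if no feasible $x'$ dominates it with strict inequality on some open interval. To break ties, set $f^0=f$ and $f^k(t,y)=y_k$ for $1\leqslant k\leqslant n$. A feasible $x$ is *minimal* if there are no $x'\in X$ and $k\in\{0,\dots,n\}$ such that

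$$f^i_{x'}\leqslant f^i_x \ \text{ on } T,\quad \forall i\leqslant k,\qquad\text{and}\qquad f^k_{x'}<f^k_x \ \text{ on some open interval}.$$

**Lemma 2.1.** The set $X^*$ is non-empty and its elements are undominated. Every feasible strategy is dominated by a minimal one.

*Proof.* By Fatou's lemma, $c$ is lower semicontinuous on the compact set $X$, so $X^*\ne\emptyset$. Its elements are undominated since $w>0$.

Given $x\in X$, the feasible strategies that dominate $x$ form a non-empty compact set. Over this set, minimize successively the lower semicontinuous functionals

$$\Phi_k(x')=\int_T \mathrm e^{-t}\arctan f^k_{x'}(t)\,\mathrm dt,\quad k=0,\dots,n,$$

each over the minimizers of its predecessors. Let $\bar x$ be a final minimizer. If $x'$ and $k$ violated the minimality of $\bar x$, then $x'$ would survive the minimization of $\Phi_0,\dots,\Phi_{k-1}$ and have $\Phi_k(x')<\Phi_k(\bar x)$, which is impossible. □

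An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. We fix one. Its sets, and the functions whose graphs belong to it, are called *definable*. Anything specified from definable objects by a first order formula is definable.

The semialgebraic sets form such a structure. So do the sets of $\mathbb R_{\mathrm{an},\exp}$, which is generated by the exponential function and the restrictions of analytic functions to compact boxes. In both structures, a definable function of one variable is analytic off a finite set (van den Dries and Miller [5]).

We use the following standard facts (van den Dries [4], van den Dries and Miller [6]). *Constant sign* means everywhere positive, everywhere negative or everywhere zero.

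(F1) *Monotonicity.* After finitely many points are removed from its domain, a definable function of one variable is $C^2$, with first and second derivatives of constant sign on each remaining interval. In particular, a non-negative definable function that tends to $0$ as $t\downarrow0$ either vanishes near $0$ or has positive derivative near $0$.

(F2) *Cell decomposition.* A definable set can be partitioned into finitely many cells, compatibly with finitely many given definable subsets, so that finitely many given definable functions are $C^2$ on each cell. A cell is a definable $C^2$ submanifold diffeomorphic to an open box or a point. In the plane, a cell lying over an open interval is the graph of a continuous function, or the open band between two such graphs (possibly infinite).

(F3) *Choice and uniform finiteness.* A definable family of non-empty sets has a definable selection. In a definable family of finite sets, the cardinalities are bounded.

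(F4) *Dimension.* If $S\neq\emptyset$ is definable, its frontier $\overline S\setminus S$ has smaller dimension than $S$.

We say that *the data are definable* if $K$, $f$, $g$ and $\beta$ are. Nothing is required of $w$ beyond (3). An object is *locally definable* if its restriction to every bounded interval of times is definable.

**Example 2.2** (Polyhedral rate constraints). Consider $A\dot x(t)\leqslant b(t)$, where $b$ is locally integrable and $A$ is a constant matrix for which $Av\leqslant0$ only if $v=0$. Take $g(t,y)=\int_0^t b-Ay$. These constraints imply (2.1) when $\beta$ is a large multiple of $\sum_j\int_0^t|b_j|$, so the functions in (2) may be appended without changing $X$. If $\int_0^t b$ is definable, then so is $\beta$, by (F1). Constraints $A(\dot x+\alpha x)\leqslant b(t)$ on a depreciating stock take the same form in the variable $\mathrm e^{\alpha t}x$.

## 3. Comparison paths and finite structure

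The main theorem will follow from a statement about one end of a time interval. Through proposition 3.4, we replace $T$ by $I=(0,\varepsilon_0)$. The data are definable and satisfy (1) and (2), with $K$ closed in $I\times\mathbb R^n$. We fix an admissible path $x$ on $I$, which need not be definable, and put

$$g^0=\lim_{t\downarrow0}g\big(t,x(t)\big)\in[-\infty,\infty)^m .$$

We say that $x$ *can be improved near $0$* if there is an admissible path $x'$ on $I$ such that

- $x'=x$ on $[t_1,\varepsilon_0)$ for some $t_1\in I$;
- $g(t,x'(t))\geqslant g^0$ on $I$;
- $f_{x'}\leqslant f_x$ on $I$, with strict inequality on some open interval.

Our aim is to show that either $f_x$ is definable near $0$, or $x$ can be improved near $0$.

For this purpose we may shorten $I$, and so assume that $\beta$ is $C^1$. We may replace $K$ by $K\cap\{g\geqslant g^0\}$. With $\sigma(r)=r/\sqrt{1+r^2}$ and $\sigma(-\infty)=-1$, we may also replace $f$ by $\sigma\circ f$, so that $|f|<1$. Define

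$$z_j=\sigma(g_j)-\sigma(g^0_j),\quad j=1,\dots,m.$$

Then $z\geqslant0$ on $K$, and $z(t,x(t))\to0$ as $t\downarrow0$. A path in $K$ is admissible exactly when $z$ is non-decreasing along it. For $Z\subseteq K$ and $\eta>0$, let

$$Z_\eta=\big\{p=(t,y)\in Z:\ t\leqslant\eta,\ |z(p)|\leqslant\eta\big\}.$$

An admissible path in $Z$ that is in $Z_\eta$ at some time is in $Z_\eta$ at all earlier times.

Our first lemma supplies paths along which, going backward in time, the cost falls as fast as possible.

**Lemma 3.1.** Let $Z$ be a closed definable subset of $K$. There exist $\eta_0>0$ and a definable function $\Lambda:Z_{\eta_0}\to\mathbb R$ with the following properties.

(i) If $x'$ is a definable admissible path in $Z_{\eta_0}$, then $\frac{\mathrm d}{\mathrm dt}f_{x'}(t)\leqslant\Lambda(t,x'(t))$ for all but finitely many $t$.

(ii) For each $(t_1,y)\in Z_{\eta_0}$, there is an admissible path $x'$ on $(0,t_1]$, lying in $Z$, such that $x'(t_1)=y$, the stream $f_{x'}$ is left-continuous, and $\frac{\mathrm d}{\mathrm dt}f_{x'}(t)=\Lambda(t,x'(t))$ for all but finitely many $t$.

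*Proof.* We construct closed definable sets $Z=Z^{n+1}\supseteq\dots\supseteq Z^{-1}=\emptyset$ with $\dim Z^d\leqslant d$. Closures and frontiers are taken in $I\times\mathbb R^n$.

Given $Z^d$, partition it into cells on which $f$ and $z$ are $C^1$. For $p$ in a $d$-dimensional cell, let $V(p)$ be the set of vectors $v$ tangent to the cell at $p$ such that

$$\mathrm dt(v)=1,\qquad \mathrm dz_j(v)\geqslant0,\quad\forall j.$$

By (2), these inequalities imply $|\mathrm dy_i(v)|\leqslant\dot\beta(t)$, so $V(p)$ is compact. Where it is non-empty, choose definably a vector $v(p)\in V(p)$ maximizing $\mathrm df$, and let $\Lambda(p)=\mathrm df(v(p))$.

Refine the partition so that, on each $d$-dimensional cell, either $V$ is everywhere empty or $v$ is defined and continuous. This does not change the tangent spaces of $d$-dimensional cells. Let $Z^{d-1}$ be the closure of the union of the lower dimensional cells and the frontiers of the $d$-dimensional cells. By (F4), $\dim Z^{d-1}\leqslant d-1$. Each point of $S^d=Z^d\setminus Z^{d-1}$ has a neighborhood in $Z^d$ that lies in a single $d$-dimensional cell. On $S^d$ we retain the $V$, $v$ and $\Lambda$ of stage $d$.

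Except at finitely many times, a definable path in $Z$ is $C^1$ and lies locally in one $S^d$. If it is admissible, its tangent vector then belongs to $V$.

We claim that $V$ is non-empty throughout some $Z_{\eta_0}$. Otherwise, choose definably $p(\eta)\in Z_\eta$ with $V(p(\eta))=\emptyset$. By (F1), for small $\eta$ this curve can be parametrized by $t$, and each $z_j$ is non-decreasing along it. It is thus a definable admissible path, which contradicts the preceding paragraph. This proves the claim, and (i) follows from the same paragraph.

For (ii), suppose $(t_1,y)\in S^d$. By Peano's theorem, $v$ has a maximal backward integral curve in $S^d$ from this point, defined on some interval $(t_2,t_1]$. It is admissible, and so remains in $Z_{\eta_0}$. If $t_2>0$, then by (2.1) it has a limit in $Z^d\cap Z_{\eta_0}$ as $t\downarrow t_2$. The limit is not in $S^d$, since otherwise the curve could be extended. Hence it lies in some $S^{d'}$ with $d'<d$, and we start again from there. After finitely many steps we have covered $(0,t_1]$. Each junction point belongs to the curve on its left, so $f_{x'}$ is left-continuous. □

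The next lemma produces an admissible path in a set from a monotone curve of limit values of $z$.

**Lemma 3.2.** Let $Z\subseteq K$ be definable, $I'\subseteq I$ an open interval, and $\zeta:I'\to[0,\infty)^m$ a definable function, each of whose components is identically zero or strictly increasing. Suppose that $\zeta(t)$ lies in the closure of $\{z(t,y):(t,y)\in Z\}$ for every $t\in I'$. Then $Z$ contains a definable admissible path over some open subinterval of $I'$.

*Proof.* For $t\in I'$ and $0<e<1$, choose definably a point $(t,y(t,e))\in Z$ at which $|z-\zeta(t)|<e$. Write $z_j(t,e)$ for the value of $z_j$ there. By (F2), there is a rectangle $I''\times(0,e_1)$ on which these functions are $C^1$ and each of

$$z_j,\qquad \partial_tz_j,\qquad \partial_ez_j,\qquad \Delta_{jk}=\partial_tz_j\,\partial_ez_k-\partial_ez_j\,\partial_tz_k$$

has constant sign. Let $J_0$ be the set of $j$ such that $\zeta_j\equiv0$ but $z_j>0$ on the rectangle. For $j\in J_0$ we have $z_j(t,0+)=0$, and hence $\partial_ez_j>0$.

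If $J_0=\emptyset$, put $s=e$. Otherwise, choose $k\in J_0$ minimizing $\partial_tz_k/\partial_ez_k$. Since the $\Delta_{jk}$ have constant sign, one $k$ serves on the whole rectangle. After shrinking $I''$, we may use $s=z_k(t,e)\in(0,s_1)$ as the second parameter in place of $e$. At fixed $s$, the derivative of $z_j$ with respect to $t$ is then $\Delta_{jk}/\partial_ez_k$, which is non-negative for $j\in J_0$.

In either case, the derivative of each $z_j$ at fixed $s$ has constant sign, and $z_j\to\zeta_j$ pointwise as $s\downarrow0$. If $\zeta_j$ is strictly increasing, this sign is positive, since a limit of non-increasing functions is non-increasing. If $\zeta_j\equiv0$ and $j\notin J_0$, then $z_j\equiv0$. Thus any fixed $s$ gives an admissible path. □

We now single out the times at which $f_x$ is lowest relative to definable functions. Consider the sets

$$\{t: f_x(t)<\varphi(t)\}\quad\text{and}\quad\{t: f_x(t)\leqslant\varphi(t)\},$$

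where $\varphi$ is a definable function on an interval $(0,\varepsilon)$. Two definable functions are comparable near $0$, so any two of these sets are nested near $0$. Hence those that accumulate at $0$, together with the intervals $(0,\varepsilon)$, have the finite intersection property. Fix an ultrafilter $\mathcal U$ on $I$ that contains all of them. We say that a statement holds *for most $t$* if it holds on a member of $\mathcal U$. By construction, for definable $\varphi$,

$$f_x>\varphi\ \text{ for most } t\quad\Longrightarrow\quad f_x>\varphi\ \text{ for all small } t, \tag{3.1}$$

and the same is true with $\geqslant$ in place of $>$.

Call a subset of the $(t,r)$-plane *large* if it contains $(t,f_x(t))$ for most $t$. If a large set is partitioned into finitely many pieces, one of them is large. Suppose that no graph of a definable function is large. Then, by (F2), every large definable set contains a large *band*

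$$B=\big\{(t,r):\ 0<t<\varepsilon,\ \varphi_-(t)<r<\varphi_+(t)\big\},$$

where $\varphi_\pm$ are continuous definable functions with values in $[-1,1]$.

The following lemma is the central step. The level curves of the function $u$ will serve as barriers.

**Lemma 3.3.** Suppose that no graph of a definable function is large. Let $\eta_0$ and $\Lambda$ be given by lemma 3.1 for $Z=K$. Then there exist $\eta\in(0,\eta_0)$, a large band $B$, and a bounded definable $C^1$ function $u:B\to(0,\infty)$ such that:

(i) $\partial_ru<0$ on $B$;

(ii) $u(t,f_x(t))\to0$ along $\mathcal U$;

(iii) if $p=(t,y)\in K_\eta$ and $(t,f(p))\in B$, then $\partial_tu+\Lambda(p)\,\partial_ru\leqslant0$ at $(t,f(p))$.

*Proof.* *Step 1: points of least slope.* For $0<\theta<\eta_0$, let

$$F(t,r,\theta)=\{p\in K_\theta:\ p\text{ has time coordinate }t,\ f(p)=r\}.$$

Where this set is non-empty, let $\lambda(t,r,\theta)\in[-\infty,\infty)$ be the infimum of $\Lambda$ over it. The closures of the sets

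$$\{z(p):\ p\in F(t,r,\theta),\ \Lambda(p)<\kappa\},\qquad\kappa>\lambda(t,r,\theta),$$

are nested non-empty compact subsets of $[0,\theta]^m$. Choose definably a point $\zeta(t,r,\theta)$ in their intersection. For fixed $\theta$, the set $F(t,f_x(t),\theta)$ contains $(t,x(t))$ for all small $t$. We may therefore define

$$a(\theta)=\lim_{\mathcal U}\zeta\big(t,f_x(t),\theta\big)\in[0,\theta]^m.$$

By (F1) and (F3), there is an $N$ with the following property. For each $(t,r)$, the removal of $N$ suitable points from $(0,\eta_0)$ leaves intervals on each of which $\zeta(t,r,\cdot)$ is either undefined, or has every component continuous, monotone, and convex or concave. List these points for $r=f_x(t)$, and take their $N$ limits along $\mathcal U$. Choose $\eta_1\in(0,\eta_0)$ below all the positive limits. Then a given compact subinterval of $(0,\eta_1)$ contains none of the points for most $t$.

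It follows that each $a_j$ is convex or concave on every compact subinterval of $(0,\eta_1)$, and hence on $(0,\eta_1)$. Since $0\leqslant a_j(\theta)\leqslant\theta$, we may decrease $\eta_1$ so that each $a_j$ is continuous, and either identically zero or strictly increasing, on $(0,\eta_1)$.

*Step 2: candidates for $u$.* Fix $\eta$ with $0<2\eta<\eta_1$, and let $J_1=\{j:a_j(\eta)>0\}$. Let $\theta(t,r)$ be the least $\theta\in[\eta,2\eta]$, if there is one, at which $\zeta(t,r,\theta)$ is defined and

$$\zeta_j(t,r,\theta)\geqslant a_j(\eta)+t,\quad\forall j\in J_1.$$

Take any $\theta'\in(\eta,2\eta]$. Since $a_j(\theta')>a_j(\eta)$ for $j\in J_1$, the value $\theta'$ satisfies these inequalities at $r=f_x(t)$ for most $t$. By continuity in $\theta$, for most $t$ the number $\theta(t,f_x(t))$ exists and is at most $\theta'$. On the large definable set where $\theta(t,r)$ exists, define

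$$u_j(t,r)=\zeta_j\big(t,r,\theta(t,r)\big)-a_j(\eta),\qquad \mu(t,r)=\lambda\big(t,r,\theta(t,r)\big).$$

These functions are definable, since $a(\eta)$ is a constant vector. Each $u_j$ takes values in $[0,2\eta]$, and is positive if $j\in J_1$. By monotonicity in $\theta$, the limit of $u_j(t,f_x(t))$ along $\mathcal U$ is at most $a_j(\theta')-a_j(\eta)$. Letting $\theta'\downarrow\eta$, we obtain

$$\lim_{\mathcal U}u_j\big(t,f_x(t)\big)=0,\quad\forall j. \tag{3.2}$$

Choose a large band $B$ on which each $u_j$ is $C^1$ and of constant sign, and $\mu$ is either real-valued and continuous or identically $-\infty$. Let $J_2\supseteq J_1$ be the set of $j$ with $u_j>0$ on $B$. For $(t,r)\in B$, consider the open interval

$$\Gamma(t,r)=\{\kappa\in\mathbb R:\ \partial_tu_j+\kappa\,\partial_ru_j>0,\ \forall j\in J_2\}.$$

*Step 3: $\Gamma$ is non-empty on a large set.* Suppose not. Then the definable subset of $B$ on which $\Gamma=\emptyset$ is large. By (3.2), it contains points at which $t$ and all the $u_j$ are arbitrarily small. By (F3) and (F1), it contains a definable $C^1$ curve $(t,r(t))$ along which all $u_j\to0$ as $t\downarrow0$. For $j\in J_2$, the function $u_j(t,r(t))$ is positive, and so has positive derivative for small $t$. Hence $\dot r(t)\in\Gamma(t,r(t))$, a contradiction. We shrink $B$ so that $\Gamma\neq\emptyset$ on $B$.

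*Step 4: $\sup\Gamma\leqslant\mu$ on $B$.* Suppose $\kappa\in\Gamma(t_0,r_0)$ and $\kappa>\mu(t_0,r_0)$. Let $\ell(t)=r_0+\kappa(t-t_0)$. By continuity, both conditions hold at $(t,\ell(t))\in B$ for all $t$ in an open interval $I'$ around $t_0$. On $I'$, the function

$$t\mapsto\zeta_j\big(t,\ell(t),\theta(t,\ell(t))\big)=a_j(\eta)+u_j\big(t,\ell(t)\big)$$

is strictly increasing for $j\in J_2$, and is zero for $j\notin J_2$. By the choice of $\zeta$, lemma 3.2 applies to the set

$$\{p=(t,y)\in K_{\eta_0}:\ t\in I',\ f(p)=\ell(t),\ \Lambda(p)<\kappa\}.$$

This set therefore contains a definable admissible path. Its cost stream has derivative $\kappa>\Lambda$, contrary to lemma 3.1(i).

*Step 5: choice of $u$.* At each point of $B$, the interval $\Gamma$ is non-empty and bounded above. Its right endpoint is thus $-\partial_tu_j/\partial_ru_j$ for some $j\in J_2$ with $\partial_ru_j<0$. Shrink $B$ to a large band on which one $j$ serves, and let $u=u_j$. Then (i) holds, and (ii) is (3.2). If $p$ is as in (iii) and $r=f(p)$, then $p\in F(t,r,\theta(t,r))$, because $\theta(t,r)\geqslant\eta$. Hence

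$$\Lambda(p)\geqslant\mu(t,r)\geqslant-\partial_tu/\partial_ru .$$

Multiplying by $\partial_ru<0$ gives (iii). □

**Proposition 3.4.** Either $f_x$ is definable on some interval $(0,\varepsilon)$, or $x$ can be improved near $0$.

*Proof.* *Case 1: $f_x=\varphi$ for most $t$, with $\varphi$ definable.* By (F1) and (3.1), we may shorten $I$ so that $\varphi$ is continuous and $f_x\geqslant\varphi$ on $I$. Apply lemma 3.1 to the closed set $Z=\{(t,y)\in K:f(t,y)\leqslant\varphi(t)\}$. There is a $t_1$ with $(t_1,x(t_1))\in Z_{\eta_0}$. Replace $x$ on $(0,t_1]$ by the path $x'$ of lemma 3.1(ii). Then $f_{x'}\leqslant\varphi\leqslant f_x$ on $(0,t_1]$. Either $f_x=\varphi$ on $(0,t_1)$, or the open set $\{f_x>\varphi\}$ meets $(0,t_1)$ and $x$ has been improved.

*Case 2: no graph of a definable function is large.* Take $\eta$, $B$ and $u$ from lemma 3.3. Let $u_-(t)$ and $u_+(t)$ be the limits of $u(t,r)$ as $r\downarrow\varphi_-(t)$ and $r\uparrow\varphi_+(t)$. Then $0\leqslant u_+<u<u_-$. Using (F1) and (3.1), decrease $\varepsilon$ so that, on $(0,\varepsilon)$, the functions $u_\pm$ are continuous and monotone, $f_x>\varphi_-$, and $(t,x(t))\in K_\eta$. By lemma 3.3(ii), $u_+(0+)=0$. Hence $u_+$ is non-decreasing.

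Extend $u$ to $(0,\varepsilon)\times\mathbb R$ by giving it the value $u_-(t)$ for $r\leqslant\varphi_-(t)$ and $u_+(t)$ for $r\geqslant\varphi_+(t)$. The extension is non-increasing in $r$. It is continuous, by this monotonicity and the continuity of $u_\pm$. Put

$$G(t)=u\big(t,f_x(t)\big).$$

Since $f_x$ is lower semicontinuous, $G$ is upper semicontinuous.

For $\delta>0$ and those $t$ with $u_+(t)<\delta$, define $\psi_\delta(t)\in[\varphi_-(t),\varphi_+(t))$ by

$$u\big(t,\psi_\delta(t)\big)=\min\{\delta,u_-(t)\}.$$

This function is definable and continuous. Since $f_x>\varphi_-$, we have

$$G(t)<\delta\iff f_x(t)>\psi_\delta(t),\qquad G(t)\leqslant\delta\ \Longrightarrow\ f_x(t)\geqslant\psi_\delta(t). \tag{3.3}$$

For each $\delta$, we have $G<\delta$ for most $t$. By (3.1) and (3.3), $G<\delta$ for all small $t$. Thus $G(t)\to0$ as $t\downarrow0$. If $u_-$ is not non-decreasing, then it is positive and decreasing, and we decrease $\varepsilon$ again so that $G<\inf u_-$ on $(0,\varepsilon)$.

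Choose $t_2$ with $(t_2,f_x(t_2))\in B$. Then $G(t_2)>u_+(t_2)\geqslant 0$, so $G$ attains a positive maximum $\delta$ over $(0,t_2]$, say at $t_1$. Since $u_+$ is non-decreasing, $\psi=\psi_\delta$ is defined on all of $(0,t_2]$. By (3.3),

$$f_x\geqslant\psi\ \text{ on }(0,t_1],\qquad f_x(t_1)=\psi(t_1),\qquad f_x>\psi\ \text{ near }0 .$$

Moreover, $u(t,\psi(t))=\min\{\delta,u_-(t)\}$ is non-decreasing, by our choice of $\varepsilon$.

Let $x'$ be the path of lemma 3.1(ii), for $Z=K$, that ends at $(t_1,x(t_1))$. It lies in $K_\eta$. It suffices to show that $f_{x'}\leqslant\psi$ on $(0,t_1]$, for then replacing $x$ by $x'$ on this interval is an improvement.

Suppose $f_{x'}(t_3)>\psi(t_3)$. The set of $t\in[t_3,t_1]$ with $f_{x'}(t)\leqslant\psi(t)$ is closed and contains $t_1$. Let $t_4>t_3$ be its least element. By left-continuity, $f_{x'}(t_4)=\psi(t_4)<\varphi_+(t_4)$. Hence, for $t$ slightly less than $t_4$, the point $(t,f_{x'}(t))$ lies in $B$ and $f_{x'}$ has derivative $\Lambda$. By lemma 3.3(iii), $u(t,f_{x'}(t))$ is non-increasing for these $t$. Therefore

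$$u\big(t,f_{x'}(t)\big)\geqslant u\big(t_4,\psi(t_4)\big)\geqslant u\big(t,\psi(t)\big).$$

But $f_{x'}(t)>\psi(t)$, and $u(t,\cdot)$ is strictly decreasing on $[\varphi_-(t),\varphi_+(t)]$. This is a contradiction. □

We return to the setting of section 2.

**Theorem 3.5** (Finite structure). Suppose that assumptions (1)–(3) hold and that the data are definable. Then:

(i) Every undominated strategy, and in particular every optimal strategy, has a definable cost stream.

(ii) Every minimal strategy is definable. Hence every feasible strategy is dominated by a definable feasible strategy.

(iii) Problem (P) has a definable optimal solution.

If the data are only locally definable, the same statements hold with "locally definable" in place of "definable".

*Proof.* By an *end* we mean a side from which a point $\tau$ of $T$ can be approached within $T$, or $\infty$ if $T$ is unbounded. Each end can be brought to the form treated above. To the right of $\tau$, use the time $t-\tau$. To the left of $\tau$, use $\tau-t$, and at $\infty$ use $1/t$. In the last two cases, replace $g$ and $\beta$ by $-g$ and $-\beta$, which preserves (2).

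An improvement of a feasible $x$ near an end, extended by $x$ elsewhere, is again feasible. At $\infty$ this is clear. At a finite $\tau$, the vector $g^0$ is the value of $g$ (or $-g$) at $(\tau,x(\tau))$, so the inequality involving $g^0$ preserves monotonicity across $\tau$.

(i) An undominated $x$ cannot be improved near any end. By proposition 3.4, $f_x$ is definable on a neighborhood of each point of the closure of $T$ in $[0,\infty]$. This closure is compact, so finitely many of the neighborhoods cover it. Hence $f_x$ is definable.

(ii) Let $x$ be minimal. We show by induction on $k$ that $f^k_x$ is definable. For $k=0$ this is (i). Suppose it is true for all $i<k$. Near any end, the streams $f^i_x$, $i<k$, are continuous. Over a small open interval at that end, the set

$$\big\{(t,y)\in K:\ f^i(t,y)\leqslant f^i_x(t),\ \forall i<k\big\}$$

is therefore closed and definable, and it contains the graph of $x$. Apply proposition 3.4 to this set, with cost $f^k$. An improvement would contradict minimality. Hence $f^k_x$ is definable near each end, and so on $T$. The streams $f^1_x,\dots,f^n_x$ are the components of $x$. The second assertion now follows from lemma 2.1.

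(iii) Apply (ii) to an element of $X^*$.

For locally definable data, use the same argument at the finite ends only. □

**Remarks.** (i) By (F1), a definable strategy has finitely many smooth arcs, and each of its components is monotone on each arc. If the optimal solution is unique, the theorem describes that solution.

(ii) The discount function plays no role in the proof of part (ii). Thus semialgebraic data give a semialgebraic optimum even when $w(t)=\mathrm e^{-\rho t}$. Likewise, if a criterion is monotone in the cost stream, as are the average cost, overtaking and minimax criteria, then it has a definable optimum whenever it has an optimum.

The next two examples show that neither tameness nor the form of the rate constraints can simply be dropped.

**Example 3.6** (Smooth data). Let $T=[0,1]$, $x(0)=0$, $x\geqslant0$ and $|\dot x|\leqslant1$. Let $f=(y-s(t))^2$, where $s(t)=\alpha\,\mathrm e^{-1/t}\sin(1/t)$, $s(0)=0$, and $\alpha>0$ is so small that $|\dot s|\leqslant1$. The data are $C^\infty$. The unique optimum is $\max\{s,0\}$, which leaves the state constraint infinitely often.

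**Example 3.7** (A time-dependent matrix). Fuller's problem is to minimize $\int_0^\infty\xi_1^2\,\mathrm dt$ subject to $\dot\xi_1=\xi_2$ and $|\dot\xi_2|\leqslant1$. From a non-zero initial state, the optimal $\xi_1$ has infinitely many isolated zeros (Zelikin and Borisov [16]). In the variables $x_1=\xi_1-t\xi_2$ and $x_2=\xi_2$, the cost is $(x_1+tx_2)^2$ and the constraints are

$$\dot x_1+t\dot x_2=0,\qquad|\dot x_2|\leqslant1 .$$

Thus an undominated strategy can have a non-definable cost stream once the matrix of example 2.2 depends affinely on $t$.

## 4. Finite dimensional reduction and Stopping Rule

Throughout this section, (1)–(3) hold and the data are definable. We first show that the arcs of a minimal strategy come from a list that can be written down in advance.

For $t\in T$, $J\subseteq\{1,\dots,m\}$ and $b\in\mathbb R^m$, consider the static problem

$$\operatorname{lexmin}\big\{\big(f(t,y),y_1,\dots,y_n\big):\ (t,y)\in K,\ g_j(t,y)=b_j,\ \forall j\in J\big\}. \qquad (S_{t,J,b})$$

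A feasible point is a *local solution* if no feasible point in some neighborhood of it has a lexicographically smaller value.

**Lemma 4.1.** There are finitely many definable partial functions $\gamma_1(t,b),\dots,\gamma_R(t,b)$, depending only on $K$, $f$ and $g$, whose values at $(t,b)$ are the local solutions of the problems $(S_{t,J,b})$.

*Proof.* Distinct points have distinct values. Hence two local solutions of the same problem that are each best within distance $1/k$ are at least $1/k$ apart. The set of local solutions is therefore countable. It is definable, so it is finite, and by (F3) its size is bounded independently of $(t,b)$. For each $J$, list its elements in lexicographic order. □

Let $X_N$ be the set of feasible strategies $x$ for which $T$ can be divided into at most $N$ intervals, in the interior of each of which $x(t)=\gamma_k(t,b)$ for some fixed $k$ and $b$. Then $X_N\subseteq X_{N+1}\subseteq X$. The problem

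$$\min_{x\in X_N}c(x) \qquad (P_N)$$

involves $N$ choices from a finite list and at most $N(m+1)$ real variables.

**Theorem 4.2** (Exact reduction). Every minimal strategy belongs to some $X_N$. Consequently, there is an $N^*$ such that, for all $N\geqslant N^*$, problem $(P_N)$ has an optimal solution and each of its optimal solutions is optimal for (P).

*Proof.* Let $x$ be minimal. By theorem 3.5 it is definable. Remove finitely many points from $T$ so that, on each remaining open interval, each $g_j(t,x(t))$ is either constant or $C^1$ with positive derivative. Fix one such interval. Let $J$ index the constant functions, and let $b_j$ be their values.

We claim that $x(t)$ is a local solution of $(S_{t,J,b})$ for all but finitely many $t$ in the interval. The exceptional set is definable, so otherwise it contains an open interval. For $t$ in that interval and $0<e<1$, choose definably a point $y(t,e)$ that is feasible for $(S_{t,J,b})$, has a smaller value than $x(t)$, and satisfies $|d_j(t,e)|\leqslant e$ for all $j$, where

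$$d_j(t,e)=g_j\big(t,y(t,e)\big)-g_j\big(t,x(t)\big).$$

By (F2), there is a rectangle $I'\times(0,e_1)$ on which each $d_j$ is $C^2$ and is convex or concave in each variable separately. We may also assume that the first index $k$ at which $f^k(t,y(t,e))$ differs from $f^k_x(t)$ is constant on it.

The derivative of a convex or concave function lies between its difference quotients on the two sides. Using the intervals $[e/2,e]$ and $[e,2e]$, we get $|\partial_ed_j|\leqslant3$ for $e<e_1/2$. In the same way, for a fixed interval $[t_1,t_2]\subset I'$, there is a constant $L$ with $|\partial_td_j|\leqslant Le$ for $t\in[t_1,t_2]$.

For small $\delta>0$, let $e(t)=\delta(t-t_1)(t_2-t)$. Define $x'(t)=y(t,e(t))$ on $(t_1,t_2)$, and $x'=x$ elsewhere. The functions $d_j(t,e(t))$ tend to $0$ at $t_1$ and $t_2$, have derivatives that are uniformly $O(\delta)$, and vanish for $j\in J$. For $j\notin J$, the derivative of $g_j(t,x(t))$ has a positive minimum on $[t_1,t_2]$. Hence $x'$ is feasible for small $\delta$. This contradicts minimality, and proves the claim.

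The sets $\{t:x(t)=\gamma_k(t,b)\}$ are definable, so a further finite subdivision shows that $x$ belongs to some $X_N$. Finally, by lemma 2.1, some minimal strategy is optimal. □

In the language of Schochetman and Smith [11], $N^*$ plays the role of a solution index whose tolerance is zero and whose support is the whole horizon. Our proof gives no bound on $N^*$, and no test for having reached it. For positive tolerances, however, the finite structure yields an effective test.

For the rest of this section, we assume in addition that:

- $T=[0,\infty)$, and $w(t)=\mathrm e^{-\rho t}$ with $\rho>0$ rational;
- $f$ is continuous;
- $K$, $f$, $g$, $\beta$ and $y^0$ are given by semialgebraic formulas with rational coefficients.

By (2.1), we may assume that $|y-y^0|\leqslant\beta(t)-\beta(0)$ on $K$. We use Tarski's theorem that first order sentences about such data are decidable. We also use the fact that a non-empty semialgebraic set defined over $\mathbb Q$ contains a point with algebraic coordinates (Basu et al. [2]).

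Let $T_i=\{k2^{-i}:0\leqslant k\leqslant i2^i\}$, and let $W_i$ be the set of functions $\xi:T_i\to\mathbb R^n$ that satisfy the constraints of (P) at the points of $T_i$. Put

$$c_i(\xi)=2^{-i}\sum_{t\in T_i}w_{i,t}\,f\big(t,\xi(t)\big),$$

where the $w_{i,t}$ are rationals computed so that $|w_{i,t}\,\mathrm e^{\rho t}-1|\leqslant1/i$. Feasible strategies restrict to elements of $W_i$. Next, enumerate all formulas with rational coefficients, and keep those that define a feasible strategy. This is a decidable test. Call the resulting strategies $x^1,x^2,\dots$.

**Lemma 4.3.** (i) One can compute rationals $e_i\to0$ with $|c(x)-c_i(x)|\leqslant e_i$ for all $x\in X$.

(ii) If $\xi_i\in W_i$ for infinitely many $i$, then along a subsequence $\xi_i$ converges to some $x\in X$, uniformly on the grid points of each bounded interval, and $c_i(\xi_i)\to c(x)$.

(iii) The list $x^1,x^2,\dots$ is non-empty, and $\inf_l c(x^l)=c^*$.

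*Proof.* The maximum of $|f(t,\cdot)|$ is semialgebraic and locally bounded in $t$. It is therefore at most $L(1+t)^L$ for an integer $L$, which Tarski's theorem lets us find. This bounds the tails of $c$ and $c_i$. On bounded time intervals, the same theorem gives moduli of continuity for $f$ and $\beta$, and hence bounds for the Riemann sum errors. This proves (i).

For (ii), the $\xi_i$ satisfy (2.1), so a subsequence converges at every dyadic time. The limit extends continuously, is feasible by (1), and is approached locally uniformly by (2.1). The costs converge by dominated convergence.

For (iii), theorem 3.5 gives a semialgebraic $x^*\in X^*$. It is defined by a formula with a vector of real parameters. Fix $i$ and a rational $q>c_i(x^*)$. The parameter vectors for which this formula defines a feasible strategy with $c_i<q$ form a non-empty semialgebraic set defined over $\mathbb Q$. An algebraic point of this set gives a strategy $x^l$ with $c(x^l)<q+e_i$. Now let $q\downarrow c_i(x^*)$ and $i\to\infty$. □

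Let $x_i$ be a member of $\{x^1,\dots,x^i\}$ with least $c_i$, and let

$$W_i^*=\{\xi\in W_i:\ c_i(\xi)\leqslant c_i(x_i)+2e_i\}.$$

The following rule is modeled on that of Schochetman and Smith [11]. Their termination theorem assumes that bounds on the error in optimal value, tending to zero, are available. Here lemma 4.3 supplies them.

**Stopping Rule.** Fix rationals $\delta,\tau>0$. Stop at $i\geqslant\tau$ if, for all $\xi\in W_i^*$,

(Value Criterion)
$$c_i(x_i)-c_i(\xi)+2e_i<\delta,$$

(Policy Criterion)
$$|\xi(t)-x_i(t)|+2\big(\beta(t+2^{-i})-\beta(t)\big)<\delta,\quad\forall t\in T_i\cap[0,\tau].$$

**Theorem 4.4.** Under the additional assumptions above, both criteria are decidable, and $x_i$ is feasible over the whole infinite horizon.

(i) The Value Criterion implies $c(x_i)<c^*+\delta$. It holds for all large $i$.

(ii) The Policy Criterion, for $i\geqslant\tau$, implies $|x_i-x^*|<\delta$ on $[0,\tau]$ for every $x^*\in X^*$. If $X^*$ is a singleton, it holds for all large $i$.

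*Proof.* Decidability follows from Tarski's theorem, and $x_i$ is feasible by construction. If $x^*\in X^*$, then

$$c_i(x^*)\leqslant c^*+e_i\leqslant c(x_i)+e_i\leqslant c_i(x_i)+2e_i,$$

so $x^*$ restricts to an element of $W_i^*$. Taking this element as $\xi$, and using lemma 4.3(i) and (2.1), we obtain the two implications.

By lemma 4.3(i) and (iii), $c_i(x_i)\to c^*$. By lemma 4.3(ii), any choice of $\xi_i\in W_i^*$ for infinitely many $i$ then has a subsequence that converges to an element of $X^*$, with $c_i(\xi_i)\to c^*$. Hence the Value Criterion cannot fail infinitely often. The same reasoning applies to $x_i$, which restricts to an element of $W_i^*$. If $X^*$ is a singleton, the two limits agree, and so the Policy Criterion cannot fail infinitely often. □

## 5. An application to production control

A plant makes $n$ products on shared resources. Let $x(t)$ be cumulative production, $D(t)$ cumulative demand, and $C(t)$ the vector of cumulative capacities. We assume that $D$ and $C$ are continuous and non-decreasing. Let $A$ be a non-negative matrix of resource requirements with no zero column. We require $x(0)=0$ and

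$$x(t)-x(s)\geqslant0,\qquad A\big(x(t)-x(s)\big)\leqslant C(t)-C(s),\quad\forall\, 0\leqslant s\leqslant t .$$

The inventory $q(t)=q^0+x(t)-D(t)$ must satisfy $(t,q(t))\in\Omega$, where $\Omega\subseteq[0,\infty)\times[0,\infty)^n$ is closed. The set $\Omega$ need not be convex. For instance, it may forbid two products from being stored at the same time.

The holding cost rate $H(t,q)$ is lower semicontinuous. This allows economies of scale, and fixed charges for keeping a warehouse open. The vector $p(t)$ of unit production costs is $C^1$. We assume that a feasible plan exists and that, uniformly over feasible plans,

$$|H(t,q(t))|+\big(|p(t)|+|\dot p(t)|\big)|x(t)|\leqslant L\,\mathrm e^{\alpha t},\quad\forall t\geqslant0,$$

for some $L$ and some $\alpha$ less than the interest rate $\rho>0$. Integration by parts turns the total discounted cost into

$$\int_0^\infty \mathrm e^{-\rho t}\Big[H\big(t,q(t)\big)+\big(\rho p(t)-\dot p(t)\big)\cdot x(t)\Big]\,\mathrm dt .$$

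This is an instance of (P), with $g$ consisting of the components of $y$ and $C(t)-Ay$. The redundant functions required by (2) may be appended, with $\beta$ a large multiple of the sum of the components of $C$. For continuous demand and $C^1$ production cost, the model of Schochetman and Smith [11, section 5] is the case $n=1$, $C(t)=Mt$ and $H=h(t)q^\lambda$, apart from a revenue term that is constant on $X$.

By a *regime* of a plan we mean an open time interval on which $x$, $C$ and $D$ are analytic and each of the following is either zero throughout or positive throughout: each production rate, each inventory level, and each spare capacity $(\dot C-A\dot x)_l$.

**Corollary 5.1.** If $C$, $D$, $\Omega$, $H$ and $p$ are definable in $\mathbb R_{\mathrm{an},\exp}$, then some optimal plan divides $[0,\infty)$ into finitely many regimes and their endpoints. If they are locally definable, then some optimal plan has such a finite division on each bounded interval.

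*Proof.* Theorem 3.5 gives a definable (respectively, locally definable) optimal plan. A definable function of one variable in $\mathbb R_{\mathrm{an},\exp}$ is analytic off a finite set, and its zero set is a finite union of points and intervals. Apply this to the finitely many functions named in the definition of a regime. □

Thus polynomial, exponential or logistic demand leads to a last regime change, however the products interact. Seasonal analytic demand falls under the second statement. With stationary data, the last regime can be identified.

**Corollary 5.2** (Exact turnpike). Suppose that $D(t)=td$ and $C(t)=tM$ for constant vectors $d$ and $M$, that $p$ is constant, and that $\Omega=[0,\infty)\times\Omega_0$ with $\Omega_0$ compact and definable. Suppose also that $H=H(q)$ is bounded and definable. Then some optimal plan holds inventory constant after a finite time.

*Proof.* By lemma 2.1 and theorem 3.5, there is an optimal plan $x$ that is minimal and definable. Its inventory $q$ is bounded and definable, so $\dot q(t)$ has a limit in the extended sense as $t\to\infty$, and this limit is $0$. The rate constraints say that $\dot q$ lies in the polytope

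$$U=\{v:\ v+d\geqslant0,\ A(v+d)\leqslant M\}.$$

Hence $0\in U$. Since $U$ coincides with a cone near $0$, we also have $2\dot q(t)\in U$ for all $t$ beyond some $t_1$.

Up to added functions of $t$ that do not depend on the plan, the streams $f^0_x,\dots,f^n_x$ are

$$H\big(q(t)\big)+\rho\,p\cdot q(t),\quad q_1(t),\ \dots,\ q_n(t).$$

Increase $t_1$ so that each of these is constant or strictly monotone on $[t_1,\infty)$. Suppose that they are not all constant, and consider the first that is not. If it increases, hold the inventory at $q(t_1)$ from time $t_1$ on. If it decreases, use the inventory $q(2t-t_1)$ for $t\geqslant t_1$. In either case the new plan is feasible, leaves the earlier streams unchanged, and strictly lowers the stream in question for $t>t_1$. This contradicts minimality. Hence $q$ is constant on $[t_1,\infty)$. □
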